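# Second order scores and the ranking of information systems under global incentive constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information systems are compared by the minimum cost of inducing a prescribed pure action, for a risk neutral principal and an agent with separable utility. The first order approach is not assumed. For one-dimensional actions and smooth systems the comparison is nevertheless shown to be local, provided that the system to be shown superior is *regular*. This is a third order sign condition, met by the usual one-parameter exponential families. Such a system is at least as cheap as another one in all agency problems if and only if, at each action, every linear combination of its first and second order scores is larger in the convex order. Among nondegenerate systems with continuous signals and strictly increasing scores, only the regular ones have this property.

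For additive noise with positive, continuously differentiable log-concave densities, it is sufficient that the map matching equal scores be a contraction. Under further smoothness and a convexity condition on the better noise (met by normal, logistic and Gumbel noise), this is also necessary. It then says that the worse density is an *upper envelope* of weighted translates of the better one, where Blackwell sufficiency requires a *mixture*. Kim's mean preserving spread criterion can misjudge costs by an arbitrarily large factor. The criteria extend to several tasks with independent task-specific signals. For general multi-task systems, convex order of the scores up to any fixed order is not sufficient.

**Key words:** Convex order, first order approach, information systems, log-concave densities, moral hazard, total positivity

## 1. Introduction

The subject of this paper is a minimization problem with infinitely many constraints. An *information system* is a family $\mathcal P=(P_a)_{a\in A}$ of probability distributions on a measurable space $(M,\mathscr B)$, with densities $p_a$ w.r.t. a sigma-finite measure $\Lambda$. Expectation under $P_a$ is written $\mathrm E_a$. Let $\Phi:[0,\infty)\to[0,\infty]$ be convex and lower semicontinuous with $\Phi(0)=0$. Given $a^0\in A$, $b\ge0$, $\alpha\in\mathbb R$ and $V:A\to\mathbb R$, one has to

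$$\text{minimize}\quad \mathrm E_{a^0}(\Phi\circ f)\tag{1.1a}$$

among the $P_{a^0}$-integrable real functions $f$ with

$$f\ge b,\tag{1.1b}$$

$$\mathrm E_{a^0}(f)\ge\alpha,\tag{1.1c}$$

$$\mathrm E_a(f)-V(a)\le \mathrm E_{a^0}(f)-V(a^0)\quad\text{for all }a\in A.\tag{1.1d}$$

The *cost* is the infimum, taken to be $\infty$ if no $f$ is feasible.

This is the problem of a risk neutral principal who wants to induce the action $a^0$ (cf. Grossman & Hart (1983)). The agent derives the utility $f(x)$ from the payment $\Phi(f(x))$ made after the signal $x$, and $V(a)$ is the disutility of action $a$. The three constraints express limited liability, participation and incentive compatibility.

Let $\tilde{\mathcal P}$ be a second system with the same action set. All objects belonging to it carry a tilde. We write

$$\mathcal P\succeq\tilde{\mathcal P}$$

if, for every choice of $\Phi,a^0,b,\alpha,V$, the cost under $\mathcal P$ does not exceed the cost under $\tilde{\mathcal P}$. The question is how to recognize this relation.

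The first order approach replaces (1.1d) by stationarity at $a^0$. Under that approach, Kim (1995) ranked systems by the convex order of their score distributions. Budde & Gaffke (1999) gave a rigorous duality proof and extended the criterion to multi-dimensional actions and further constraints. Both results concern the relaxed problem. Its equivalence to (1.1a)–(1.1d) needs assumptions such as those of Rogerson (1985) or Jewitt (1988). Azevedo & Wolff (2025) obtain equivalence for high reservation utilities in many models, and they also exhibit its failure for normal signals at low reservation utilities.

Without the first order approach, Blackwell sufficiency still implies $\succeq$ (Grossman & Hart (1983)). Sharper conditions, in terms of the likelihood ratios between different actions, are due to Chen (2025), Xia (2025) and Whitmeyer & Zhao (2026). A seminar abstract (CUHK Business School (undated)) announces a condition of the same kind, together with the failure of Kim's criterion. The appropriate version of these conditions is recalled in Section 2. It requires one inequality for every mixture of deviations, and so it is infinite dimensional when $A$ is an interval. To our knowledge, no exact criterion in terms of scores has been available.

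Section 3 supplies such a criterion for one-dimensional actions and smooth systems. Besides the score $S_a=\partial_ap_a/p_a$ it uses only the *second order score* $T_a=\partial_a^2p_a/p_a$. If $\mathcal P$ is regular, then $\mathcal P\succeq\tilde{\mathcal P}$ holds exactly when all linear combinations of $S_a$ and $T_a$ are larger in the convex order than their counterparts. No shape restriction is put on $\tilde{\mathcal P}$, and distant incentive constraints may bind in any number.

Section 4 treats signals of the form action plus noise, with positive, continuously differentiable log-concave noise densities $p$ and $\tilde p$. We prove an explicit sufficient condition which needs no regularity. Under the smoothness and convexity assumptions of Theorem 4.3 it is necessary as well, and it takes the form

$$\tilde p(y)=\max_z\ \rho(z)\,p(y-z)\quad\text{for some function }\rho\ge0.\tag{1.2}$$

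For comparison, Blackwell sufficiency for $A=\mathbb R$ means $\tilde p(y)=\int p(y-z)\,\mathrm d\rho(z)$ for a distribution $\rho$ (Boll (1955); cf. Lehmann (1988)). Passing from decision problems to agency problems thus replaces the integral by a maximum. Section 5 examines how far local criteria reach, for one task and for several tasks.

## 2. Preliminaries: Reduction to tests

A *test* is a measurable function $\varphi:M\to[0,1]$. The tests form a convex, weak\* compact subset of $L^\infty(\Lambda)$, on which each $\varphi\mapsto\mathrm E_a(\varphi)$ is continuous. We write $u_+=\max\{u,0\}$ and $u_-=(-u)_+$. By $\Phi_1$ we denote the function equal to $u$ for $0\le u\le1$ and to $\infty$ for $u>1$.

For integrable random vectors, $\tilde Y\le_{\rm cx}Y$ means $\mathrm E\,C(\tilde Y)\le\mathrm E\,C(Y)$ for all real convex functions $C$. For real variables with equal means, it suffices to check the functions $C(u)=(c+u)_+$, $c\in\mathbb R$.

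For finitely many actions and signals, the next lemma and its layer argument are essentially the one-agent case of Whitmeyer & Zhao (2026), Theorems 3.1, 4.1 and 4.2. We include a proof for the general setting.

**Lemma 2.1.** *The following are equivalent.*

(a) $\mathcal P\succeq\tilde{\mathcal P}$.

(b) *For every $a^0\in A$ and every test $\tilde\varphi$ there is a test $\varphi$ with $\mathrm E_a(\varphi)\le\tilde{\mathrm E}_a(\tilde\varphi)$ for all $a\in A$, with equality at $a^0$.*

(c) *For every $a^0\in A$, $c\ge0$, and every finitely supported measure $\nu\ge0$ on $A$,*

$$\int\Big(c\tilde p_{a^0}-\int\tilde p_a\,\mathrm d\nu(a)\Big)_+\mathrm d\tilde\Lambda\ \le\ \int\Big(cp_{a^0}-\int p_a\,\mathrm d\nu(a)\Big)_+\mathrm d\Lambda.\tag{2.1}$$

*Proof.* The right hand side of (2.1) is the maximum of $c\,\mathrm E_{a^0}(\varphi)-\int\mathrm E_a(\varphi)\,\mathrm d\nu$ over all tests, and similarly for the left hand side.

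(a) ⇒ (c). Let $\tilde\varphi$ attain the left hand side. Choose $\Phi=\Phi_1$, $b=0$, $V(a)=\tilde{\mathrm E}_a(\tilde\varphi)$ and $\alpha=V(a^0)$. The cost under $\tilde{\mathcal P}$ is $\alpha$. Hence for each $\varepsilon>0$ there is a test with $\mathrm E_{a^0}(\varphi)\ge V(a^0)$ and $\mathrm E_a(\varphi)\le V(a)+\varepsilon$ for all $a$. Letting $\varepsilon\to0$ gives (2.1).

(c) ⇒ (b). Let $A_0\subset A$ be finite. By (2.1) and the separation theorem in finite dimensions, some test satisfies $\mathrm E_{a^0}(\varphi)\ge\tilde{\mathrm E}_{a^0}(\tilde\varphi)$ and $\mathrm E_a(\varphi)\le\tilde{\mathrm E}_a(\tilde\varphi)$ for $a\in A_0$. By compactness, one test does so for all $a\in A$.

(b) ⇒ (a). Let $\tilde f$ be feasible under $\tilde{\mathcal P}$. For $m\in\mathbb N$ put $\delta=2^{-m}$. For $1\le j\le4^m$ let $\tilde\varphi_j$ be the indicator of $\{\tilde f\ge b+j\delta\}$, and choose $\varphi_j$ by (b). Put

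$$\tilde f_m=b+\delta\sum_j\tilde\varphi_j,\qquad f_m=b+\delta\sum_j\varphi_j.$$

Then $\tilde f_m\uparrow\tilde f$. Thus $\mathrm E_a(f_m)\le\tilde{\mathrm E}_a(\tilde f)$ for all $a$, and $\mathrm E_{a^0}(f_m)\to\tilde{\mathrm E}_{a^0}(\tilde f)$.

Let $C$ be finite, convex and nondecreasing on $[0,\infty)$. For any numbers $t_j\in[0,1]$,

$$C\Big(b+\delta\sum_jt_j\Big)\le C(b)+\sum_jt_j\big[C(b+j\delta)-C(b+(j-1)\delta)\big].$$

This holds at the vertices of the cube because the brackets are nondecreasing in $j$, and it extends to the cube by convexity. It is an equality for $t_j=\tilde\varphi_j$. Therefore

$$\mathrm E_{a^0}(C\circ f_m)\le\tilde{\mathrm E}_{a^0}(C\circ\tilde f_m)\le\tilde{\mathrm E}_{a^0}(C\circ\tilde f).$$

Taking $C(u)=(u-K)_+$ shows that the $f_m$ are uniformly $P_{a^0}$-integrable. By the theorems of Dunford–Pettis and Mazur, suitable convex combinations of $f_m,f_{m+1},\dots$ converge in $L^1(P_{a^0})$ and $P_{a^0}$-a.s. as $m\to\infty$. Let $f$ be their pointwise lower limit, with infinite values replaced by $b$.

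By Fatou's lemma, $\mathrm E_a(f)\le\tilde{\mathrm E}_a(\tilde f)$ for all $a$, and equality holds at $a^0$. So $f$ is feasible. Likewise $\mathrm E_{a^0}(C\circ f)\le\tilde{\mathrm E}_{a^0}(C\circ\tilde f)$. Since $\Phi$ is an increasing limit of such functions $C$, (a) follows. □

The system $\mathcal P\otimes\mathcal R=(P_a\otimes R_a)_{a\in A}$ describes the use of $\mathcal P$ together with an independent signal from a system $\mathcal R$.

**Corollary 2.2.** *If $\mathcal P\succeq\tilde{\mathcal P}$, then $\mathcal P\otimes\mathcal R\succeq\tilde{\mathcal P}\otimes\mathcal R$ for every $\mathcal R$.*

*Proof.* Let $r_a(z)$ be the densities of $\mathcal R$. Apply (2.1) to $c\,r_{a^0}(z)$ and $r_a(z)\,\mathrm d\nu(a)$, and integrate over $z$. □

## 3. A local criterion for the global problem

Let $A$ be an open interval. We call a system *smooth* if:

- $p_a(x)$ is positive and twice continuously differentiable in $a$ for every $x$;
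- on each compact set of actions, $p_a+|\partial_ap_a|+|\partial_a^2p_a|$ is bounded by a $\Lambda$-integrable function;
- $\mathrm E_a(S_a^2)<\infty$ for all $a$.

Then $h(a)=\mathrm E_a(\varphi)$ is twice continuously differentiable for every test $\varphi$, with

$$h'(a)=\mathrm E_a(\varphi S_a),\qquad h''(a)=\mathrm E_a(\varphi T_a).$$

In particular, $S_a$ and $T_a$ have mean zero. They are always regarded as random variables under $P_a$.

We call a smooth system *regular* if:

- $M$ is a closed subset of $\mathbb R$ with at least two points, and it is the support of $\Lambda$;
- $S_a(x)$ is strictly increasing in $x$ for each $a$;
- $T_a$ is a convex function of $S_a$ for all $a$, or a concave function of $S_a$ for all $a$.

If $M$ has gaps, convexity refers to the usual inequality for three points.

The last condition holds if $p_a(x)$ is totally positive of order three, as one sees by letting three actions coalesce in the defining determinant. In a smooth exponential family $p_a(x)=\exp(\eta(a)x-\zeta(a))$ with $\eta'>0$, the function $T_a-S_a^2=\partial_aS_a$ is affine in $S_a$. So the normal, gamma, Poisson and binomial families are regular. For the standard logistic and Gumbel location families one finds $T=\frac32S^2-\frac12$ and $T=S^2+S-1$, and these are regular too.

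**Theorem 3.1.** *Let $\mathcal P$ and $\tilde{\mathcal P}$ be smooth, and let $\mathcal P$ be regular. The following are equivalent.*

(i) $\mathcal P\succeq\tilde{\mathcal P}$.

(ii) *For all $a\in A$ and $\lambda,\mu\in\mathbb R$,*

$$\mu\tilde S_a+\lambda\tilde T_a\ \le_{\rm cx}\ \mu S_a+\lambda T_a.\tag{3.1}$$

(iii) *For every smooth system $\mathcal R$ with two signals, and every problem with nondecreasing convex $V$, the cost under $\mathcal P\otimes\mathcal R$ does not exceed the cost under $\tilde{\mathcal P}\otimes\mathcal R$.*

*The implications* (i) ⇒ (iii) ⇒ (ii) *hold without regularity.*

*Proof.* The convex order is preserved under multiplication by real numbers and under $L^1$-limits. Hence (ii) is equivalent to

$$\tilde{\mathrm E}_a(c+\mu\tilde S_a-\tilde T_a)_+\le\mathrm E_a(c+\mu S_a-T_a)_+\quad\text{for all }a\in A,\ c,\mu\in\mathbb R.\tag{3.2}$$

(ii) ⇒ (i). We verify Lemma 2.1(b), first in the case that $T_a$ is convex in $S_a$. Fix $a^0$ and $\tilde\varphi$, and put $u=\tilde{\mathrm E}_{a^0}(\tilde\varphi)$. If $u\in\{0,1\}$, then $\tilde\varphi=u$ almost everywhere, and we take $\varphi=u$. Let $0<u<1$. By compactness it suffices to treat the tests $(1-\varepsilon)\tilde\varphi+\varepsilon u$ with $0<\varepsilon<1$. Let $h(a)$ be the expectation of such a test under $\tilde P_a$.

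*Step 1: Choice of $\varphi$.* Let $Q$ be the quantile function of $P_{a^0}$, and let $U$ be uniform on $(0,1)$. For $0\le v\le1-u$, let $\varphi_v(x)$ be the conditional probability of $v<U<v+u$ given $Q(U)=x$. Then $\mathrm E_{a^0}(\varphi_v)=u$, and

$$m(v)=\mathrm E_{a^0}(\varphi_vS_{a^0})=\int_v^{v+u}S_{a^0}(Q(t))\,\mathrm dt$$

is continuous, with $m(0)<0<m(1-u)$. For $s=S_{a^0}(Q(1-u))$, the case $\lambda=0$ of (3.1) gives

$$\tilde{\mathrm E}_{a^0}(\tilde\varphi\tilde S_{a^0})\le su+\tilde{\mathrm E}_{a^0}(\tilde S_{a^0}-s)_+\le su+\mathrm E_{a^0}(S_{a^0}-s)_+=m(1-u).$$

In the same way the left hand side is at least $m(0)$. Since $h'(a^0)$ is $1-\varepsilon$ times this quantity, $m(0)<h'(a^0)<m(1-u)$.

Choose $v$ with $m(v)=h'(a^0)$, and put $\varphi=\varphi_v$, $x_1=Q(v)$, $x_2=Q(v+u)$. Then $x_1\le x_2$ belong to $M$, and $\varphi$ equals one on $(x_1,x_2)$ and zero outside $[x_1,x_2]$. If $x_1=x_2$, then $m(0)<m(v)<m(1-u)$ shows that $M$ has points on both sides of $x_1$. The difference

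$$d(a)=h(a)-\mathrm E_a(\varphi)$$

satisfies $d(a^0)=d'(a^0)=0$. We have to show that $d\ge0$.

*Step 2: A differential inequality.* For each $a\in A$, let $s\mapsto c(a)+\mu(a)s$ be the line through the points $(S_a(x_i),T_a(x_i))$, $i=1,2$. If $x_1=x_2$, take a supporting line at that point. The slope $\mu(a)$ is locally bounded in $a$. In the first case it is continuous, and in the second it lies between the slopes of the chords to two fixed signals on either side.

By convexity, $c(a)+\mu(a)S_a-T_a$ is nonnegative between $x_1$ and $x_2$, zero at these points, and nonpositive elsewhere. So the one test $\varphi$ attains the right hand side of (3.2), with $c=c(a)$ and $\mu=\mu(a)$, *at every action* $a$. The left hand side is at least $ch+\mu h'-h''$. Hence

$$d''\ge c\,d+\mu\,d'\quad\text{on }A.\tag{3.3}$$

*Step 3: Integration.* The positive function $y(a)=p_a(x_1)$ satisfies $y''=cy+\mu y'$. By (3.3), the Wronskian $\omega=d'y-dy'$ satisfies $\omega'\ge\mu\omega$, and $\omega(a^0)=0$. Since $\mu$ is locally bounded, Gronwall's inequality gives $\omega\ge0$ to the right of $a^0$ and $\omega\le0$ to the left. As $(d/y)'=\omega/y^2$, the function $d/y$ attains its minimum, zero, at $a^0$. This proves $d\ge0$.

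In the concave case, apply Step 1 to $1-\tilde\varphi$, and use (3.1) for $T_a-\mu S_a$ in Step 2. Then (3.3) is reversed, so that $d\le0$, and $1-\varphi$ is the required test.

(i) ⇒ (iii). This is contained in Corollary 2.2.

(iii) ⇒ (ii). Suppose that (3.2) fails for some $c,\mu$ at some action, which we may call $a^0=0$. Put $Y=c+\mu S_0-T_0$ and $\Gamma=\mathrm E_0(Y_+)$. There are $\gamma>0$ and a test $\tilde\varphi$ whose expectation $h$ satisfies

$$ch(0)+\mu h'(0)-h''(0)=\Gamma+\gamma.$$

Note that $h>0$ on $A$. Let the additional signal $z\in\{0,1\}$ equal one with probability $r(a)$. Here $r:A\to(0,1)$ is twice continuously differentiable, and $r(a)=\frac12e^{\kappa a}$ for $a\le0$. The test $z\tilde\varphi$ has expectation $H=rh$.

Fix $\delta>0$ with $-2\delta\in A$. For all large $\kappa$ we have $H',H''>0$ on $[-2\delta,0]$, hence on some interval $[-2\delta,\delta']$ with $\delta'>0$. For large $\kappa$ also $H(a)\le\frac12e^{-2\kappa\delta}\le H(-\delta)$ whenever $a\le-2\delta$. Let $V=H$ on $[-\delta,\delta']$. Continue $V$ as a constant to the left and as a sufficiently steep affine function to the right. Then $V$ is nondecreasing and convex, and $V\ge H$.

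With $\Phi=\Phi_1$, $b=0$ and $\alpha=H(0)$, the cost under $\tilde{\mathcal P}\otimes\mathcal R$ is $\alpha$. By (iii) and compactness there are tests $\varphi_0,\varphi_1$ for which

$$K(a)=r(a)\mathrm E_a(\varphi_1)+(1-r(a))\mathrm E_a(\varphi_0)$$

satisfies $K\le V$ and $K(0)=H(0)$. Thus $K'(0)=H'(0)$ and $K''(0)\le H''(0)$. Consider the functional

$$\mathcal LF=(c-\mu\kappa-\kappa^2)F(0)+(\mu+2\kappa)F'(0)-F''(0).$$

It satisfies $\mathcal L(rF)=\frac12(cF+\mu F'-F'')(0)$. Therefore

$$\tfrac12(\Gamma+\gamma)=\mathcal LH\le\mathcal LK\le\tfrac12\Gamma+\mathrm E_0\big(\tfrac12Y+2\kappa S_0-\mu\kappa-\kappa^2\big)_+.$$

The last integrand is at most $\frac12|Y|+(S_0-\mu/2)^2$, and it tends to zero as $\kappa\to\infty$. By dominated convergence this contradicts $\gamma>0$. □

*Remark.* Replacing (1.1d) by the agent's first and second order conditions gives a problem of the class of Budde & Gaffke (1999), with $g_1=1$, $g_2=-T_{a^0}$ and $h_1=S_{a^0}$ in their notation. Condition (3.1) is what their dual problem suggests for that relaxation. The relaxation does not in general give the true cost, since it ignores $V$ away from $a^0$. Theorem 3.1 says that its criterion, imposed at all actions, gives the true ranking.

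The test in Step 1 is the classical two-sided test with prescribed level and slope (cf. Karlin (1957)), and Step 3 is Sturm's comparison argument. A first order precursor is the equivalence of Kim's criterion and Lehmann's order under monotone likelihood ratios (Jewitt (2007)). For local comparison of experiments in general, see Torgersen (1991).

## 4. Additive noise

Let $A\subset\mathbb R$ be an open interval, and let $p_a(x)=p(x-a)$ and $\tilde p_a(x)=\tilde p(x-a)$. Denote by $\mathscr L$ the class of probability densities $p=e^{-\psi}$ on $\mathbb R$ with $\psi$ convex and continuously differentiable. Fix $c\ge0$ and a finitely supported measure $\nu\ge0$ on $\mathbb R$, and put

$$D(p)=\int(cp-\nu*p)_+\,\mathrm dx.$$

This functional is translation invariant and continuous on $L^1$. By Lemma 2.1, $\mathcal P\succeq\tilde{\mathcal P}$ follows once $D(\tilde p)\le D(p)$ is known for all $c$ and $\nu$.

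An *insertion* cuts the graph of $\psi$ at one point, inserts a tangent segment there, and renormalizes the density. For a segment of horizontal length $\ell$ inserted at $0$, and with $k=\psi'(0)$, the new density $p^\ell\in\mathscr L$ is proportional to

$$\begin{cases}p(x),&x\le0,\\ p(0)e^{-kx},&0\le x\le\ell,\\ e^{-k\ell}p(x-\ell),&x\ge\ell.\end{cases}$$

**Lemma 4.1.** *An insertion applied to $p\in\mathscr L$ does not increase $D$.*

*Proof.* We may insert at $0$. The function $\ell\mapsto D(p^\ell)$ is continuous, and $(p^\ell)^{\ell'}=p^{\ell+\ell'}$. So it suffices to show, for every $p\in\mathscr L$, that the right derivative $\Delta$ at $\ell=0$ is nonpositive.

*Step 1: Notation.* Put $S=\psi'$ and $r_\pm=(S-k)_\pm\,p$. Then $r_+$ vanishes on $(-\infty,0]$, $r_-$ vanishes on $[0,\infty)$, and $r_+-r_-=-p'-kp$. For $\xi\in\mathbb R$ let $\pi_\pm(\xi)=\int(S-S(\xi))_\pm\,p$. The function $\pi_+$ is nonincreasing, $\pi_-$ is nondecreasing, and

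$$\pi_+(\xi)=p(\xi)-S(\xi)\int_\xi^\infty p,\qquad\pi_-(\xi)=\pi_+(\xi)+S(\xi).$$

Let $w_\xi\ge0$ be the step function equal to $\pi_+(\xi)$ to the left of $\xi$ and to $\pi_-(\xi)$ to the right. Since $S$ is nondecreasing, we have for all real $a$ (with oriented integrals)

$$W_\xi(a):=\int w_\xi(x)p(x-a)\,\mathrm dx=p(\xi)+S(\xi)\int_{\xi-a}^{\xi}p\ \ge\ p(\xi)+\int_{\xi-a}^\xi Sp=p(\xi-a),\tag{4.1}$$

with equality at $a=0$.

*Step 2: The derivative.* Put $g=cp-\nu*p$. Since $p'$ is integrable, $(p^\ell-p)/\ell\to r_+-\pi_+(0)p$ in $L^1$. Hence, for some set $B$ with $\{g>0\}\subset B\subset\{g\ge0\}$,

$$\Delta=\int_B(cr_+-\nu*r_+)-\pi_+(0)\int g_+.$$

Let $\beta\ge0$ equal $\nu*r_+$ on $(-\infty,0)$ and $\nu*r_-$ on $(0,\infty)$. The first integrand is $-\beta$ on $(-\infty,0)$ and $-g'-kg-\beta$ on $(0,\infty)$. As $g'=0$ almost everywhere on $\{g=0\}$, we get

$$\Delta=g_+(0)-\int_B\beta-\int w_0\,g_+.$$

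If $g(0)\le0$ we are done. Otherwise take $x_1<0<x_2$ with $g>0$ on $[x_1,x_2]$. We shall prove

$$g(0)-\int_{x_1}^{x_2}\beta\ \le\ \int w_0\,g_++g(x_1)+g(x_2).\tag{4.2}$$

When $x_1$ and $x_2$ approach the ends, finite or not, of the component of $\{g>0\}$ containing $0$, both $g(x_i)$ tend to zero. So (4.2) gives $\Delta\le0$.

Let $\bar a$ be the point of $[x_1,x_2]$ nearest to $a$. Integrating $r_\pm(x-a)$ shows that the left hand side of (4.2) equals

$$cp(0)-\int R\,\mathrm d\nu,\qquad\text{where}\quad R(a)=p(\bar a-a)+k\int_0^{\bar a}p(x-a)\,\mathrm dx.\tag{4.3}$$

Note that $R=W_0$ on $[x_1,x_2]$.

*Step 3: A minorant of $R$.* Put $s_i=S(x_i)$. There are $\theta_1,\theta_2\in[0,1]$ with

$$\pi_\pm(0)=\theta_1\pi_\pm(x_1)+\theta_2\pi_\pm(x_2)\quad\text{for both signs}.$$

If $s_1=s_2$, take $(\theta_1,\theta_2)=(1,0)$. If $s_1<s_2$, then $\pi_+(x_1)>\pi_+(x_2)$ and $\pi_-(x_2)>\pi_-(x_1)$, and Cramer's rule gives a nonnegative solution. It satisfies $\theta_i\le1$ because $\pi_+(0)\le\pi_+(x_1)$ and $\pi_-(0)\le\pi_-(x_2)$. Subtracting the two equations gives $k=\theta_1s_1+\theta_2s_2$.

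With $\delta_x$ denoting the point mass at $x$, define

$$\sigma=(w_0-\theta_1w_{x_1}-\theta_2w_{x_2})\,\mathrm dx+\theta_1\delta_{x_1}+\theta_2\delta_{x_2},\qquad H(a)=\int p(x-a)\,\mathrm d\sigma(x).$$

The density part of the signed measure $\sigma$ is at most $w_0$, and it vanishes outside $[x_1,x_2]$. It equals $-\theta_1s_1$ on $(x_1,0)$ and $\theta_2s_2$ on $(0,x_2)$. By (4.1), $H\le W_0$ and $H(0)=p(0)$. In particular $H\le R$ on $[x_1,x_2]$.

For $a\ge x_2$ we have

$$R(a)-H(a)=(1-\theta_2)p(x_2-a)+\theta_1s_1\int_{x_1}^{x_2}p(x-a)\,\mathrm dx-\theta_1p(x_1-a).$$

Divide by $p(x_1-a)$ if $s_1\ge0$, and by $p(x_2-a)$ if $s_1<0$. By log-concavity, $p(x''-a)/p(x'-a)$ is nondecreasing in $a$ whenever $x'<x''$. So in both cases the quotient is nondecreasing in $a$. It is nonnegative at $a=x_2$, hence for all $a\ge x_2$.

For $a\le x_1$ we have

$$R(a)-H(a)=(1-\theta_1)p(x_1-a)-\theta_2s_2\int_{x_1}^{x_2}p(x-a)\,\mathrm dx-\theta_2p(x_2-a),$$

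and the mirror image of the argument applies. Thus $H\le R$ on $\mathbb R$, and

$$cp(0)-\int R\,\mathrm d\nu\le cH(0)-\int H\,\mathrm d\nu=\int g\,\mathrm d\sigma\le\int w_0\,g_++g(x_1)+g(x_2).$$

By (4.3), this is (4.2). □

**Theorem 4.2.** *Let $p=e^{-\psi}$ and $\tilde p=e^{-\tilde\psi}$ belong to $\mathscr L$. Assume that*

$$\tilde\psi'=\psi'\circ X\quad\text{for a nondecreasing }X:\mathbb R\to\mathbb R\text{ with }|X(y)-X(y')|\le|y-y'|.\tag{4.4}$$

*Then $\mathcal P\succeq\tilde{\mathcal P}$.*

*Proof.* Divide $[-m,m]$ into intervals of length $1/m$. Let $X_m$ be the continuous function which agrees with $X$ at the grid points, has first slope one and then slope zero on each grid interval, and has slope one outside $[-m,m]$. Define $\psi_m$ by $\psi_m'=\psi'\circ X_m$ and $\psi_m(0)=\tilde\psi(0)$.

The density $q_m$ proportional to $e^{-\psi_m}$ arises from $p$ by a translation and finitely many insertions, one for each flat piece of $X_m$. By Lemma 4.1, $D(q_m)\le D(p)$.

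Now $\psi_m'\to\tilde\psi'$ locally uniformly. By convexity, the functions $e^{-\psi_m}$ have a common exponentially decreasing bound for large $m$. Hence $q_m\to\tilde p$ in $L^1$, and $D(\tilde p)\le D(p)$. □

In this model Kim's criterion is Lehmann's order, which requires the map matching equal *quantiles* to be a contraction (cf. Lehmann (1988), Jewitt (2007)). Condition (4.4) requires this of the map matching equal *scores*. The next result shows when nothing weaker will do.

**Theorem 4.3.** *Let $p,\tilde p\in\mathscr L$ be twice continuously differentiable, with $\psi''>0$. Assume that $\mathcal P$ is smooth and that $T=p''/p$ is a convex function of $S=\psi'$. The following are equivalent.*

(i) $\mathcal P\succeq\tilde{\mathcal P}$.

(ii) $\tilde\psi''(y)\le\psi''(x)$ *whenever* $\tilde\psi'(y)=\psi'(x)$.

(iii) *Condition* (4.4) *holds.*

(iv) *$\tilde p$ has the envelope representation* (1.2).

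*Proof.* Write $T=t(S)$, where $t$ is convex on the open interval $J=\psi'(\mathbb R)$. We may assume $0\in A$.

(i) ⇒ (ii). Let $\tilde\psi'(y)\in J$. Apply Lemma 2.1(b) at $a^0=0$ to the indicator of $[y,y+\varepsilon]$, whose expectation we call $h$. The resulting test satisfies

$$\mathrm E_0(\varphi)=h(0),\qquad\mathrm E_0(\varphi S)=h'(0),\qquad\mathrm E_0(\varphi T)\le h''(0).$$

Jensen's inequality gives $h''(0)/h(0)\ge t(h'(0)/h(0))$. As $\varepsilon\to0$ this becomes $\tilde\psi'(y)^2-\tilde\psi''(y)\ge t(\tilde\psi'(y))$. Since $t(\psi')=\psi'^2-\psi''$, (ii) follows.

(ii) ⇒ (iii). The open interval $I=\{y:\tilde\psi'(y)\in J\}$ contains the modes of $\tilde p$. On $I$, the function $X=(\psi')^{-1}\circ\tilde\psi'$ satisfies $0\le X'\le1$. At a finite endpoint of $I$ it would have a finite limit, and that endpoint would belong to $I$. Hence $I=\mathbb R$.

(iii) ⇒ (i). This is Theorem 4.2.

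(iii) ⇒ (iv). Put $\rho(z)=\inf_y\tilde p(y)/p(y-z)$. Given $y_0$, let $z=y_0-X(y_0)$. The derivative of $\tilde\psi(y)-\psi(y-z)$ is $\psi'(X(y))-\psi'(y-z)$. It is nonnegative for $y<y_0$ and nonpositive for $y>y_0$. So the infimum defining $\rho(z)$ is attained at $y_0$, which gives (1.2) at $y_0$.

(iv) ⇒ (ii). If $z$ attains the maximum in (1.2) at $y_0$, then $\tilde\psi(y)-\psi(y-z)$ is maximal at $y_0$. The first and second order conditions give (ii). □

**Example 4.4.** Let $\mathcal N_\sigma$ be the system with normal noise of variance $\sigma^2$, and let $p\in\mathscr L$ be twice continuously differentiable. By Theorems 4.3 and 4.2,

$$\mathcal N_\sigma\succeq\mathcal P\iff\psi''\le\sigma^{-2},\qquad\qquad\psi''\ge\sigma^{-2}\ \Longrightarrow\ \mathcal P\succeq\mathcal N_\sigma.$$

Bounds on $\psi''$ therefore enclose the cost, in every agency problem, between the costs of two normal models.

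For logistic noise with distribution function $1/(1+e^{-x/\vartheta})$, the first condition reads $\vartheta\ge\sigma/\sqrt2$. Yet $\mathcal N_\sigma$ is never Blackwell sufficient for a logistic system. The expectation of a test under $\mathcal N_\sigma$ is an entire function of $a$, whereas the logistic distribution function has complex poles.

The seminar abstract cited in Section 1 also announces that Blackwell's criterion is necessary for one-dimensional signals with monotone likelihood ratios. It does not state its definitions. For the relation $\succeq$, with pure target actions, the example shows that there is no such necessity.

**Example 4.5.** Kim's criterion can fail by any factor $K>0$, even for two regular systems and a linear disutility. Let $A=(0,\infty)$, $V(a)=a$, $\Phi(u)=u$ and $b=\alpha=0$.

Under $\mathcal N_1$ put $G=x-a^0$. A feasible $f$ has finite expectation at all actions, so this expectation may be differentiated under the integral. Then (1.1d) gives $\mathrm E_{a^0}(fG)=1$ and $\mathrm E_{a^0}(fG^2)\le\mathrm E_{a^0}(f)$. By the Cauchy–Schwarz inequality, the cost is at least $1$ for every $a^0$.

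Put $\lambda_1=-\mathrm E(G\mid G\le K+1)>0$ and $\lambda_2=\mathrm E(G\mid G>K+1)>K+1$. Define $\tilde p$ by

$$s=\tilde\psi'(y)=\frac{\lambda_2e^{\kappa y}-\lambda_1}{1+e^{\kappa y}},\qquad\text{so that}\qquad\frac{\tilde p''}{\tilde p}=s^2-\kappa\,\frac{(s+\lambda_1)(\lambda_2-s)}{\lambda_1+\lambda_2}.$$

This system is regular. Its score has mean zero and takes values in $(-\lambda_1,\lambda_2)$. In the convex order it is therefore below the centered distribution on $\{-\lambda_1,\lambda_2\}$. That distribution is the law of a conditional expectation of $G$, and so it is below $G$. Thus Kim's criterion prefers $\mathcal N_1$ at every action.

Choose $\kappa$ so large that $\tilde p''<0$ where $0\le s\le K+1$. Define $y_0$ and $\delta$ by $\tilde\psi'(y_0)=K$ and $\tilde\psi'(y_0+2\delta)=K+1$. Then $\tilde p$ increases up to its mode and is concave from there to $y_0+2\delta$. On $(-\infty,y_0+2\delta]$ it therefore lies below its tangents at the points of $[y_0,y_0+\delta]$.

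Let $a^0=\delta$ and $h(a)=\tilde P_a([y_0+\delta,y_0+2\delta])$. It follows that

$$h(a)\le h(a^0)+h'(a^0)(a-a^0)\quad\text{for all }a>0,\qquad h'(a^0)\ge Kh(a^0).$$

Paying $1/h'(a^0)$ on $[y_0+\delta,y_0+2\delta]$ and nothing elsewhere is feasible, and it costs at most $1/K$.

## 5. The reach of local criteria and multi-task models

Two of the results below use the following construction. Let $A\subset\mathbb R^n$ be open. Let the densities be positive, with partial derivatives in $a$ up to order $k$ which are continuous and locally dominated by integrable functions. Let $J_a$ be the vector of the ratios $\partial_a^\gamma p_a/p_a$, $0\le|\gamma|\le k$, and put

$$Z_a=\{\mathrm E_a(\varphi J_a):\varphi\text{ a test}\}.$$

This is a compact convex set. Its support function $\mathrm E_a(v^tJ_a)_+$ is continuous in $(a,v)$.

Call a $C^k$ function $h:A\to(0,1)$ *admissible* if its jet $(\partial^\gamma h(a))_{|\gamma|\le k}$ lies in $Z_a$ for every $a$. The system with two signals of probabilities $h(a)$ and $1-h(a)$ then satisfies

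$$\tilde J_a\le_{\rm cx}J_a\quad\text{for all }a\in A.\tag{5.1}$$

Indeed, if $\varphi$ represents the jet at $a$, the two values of $\tilde J_a$ are the means of $J_a$ with weights $\varphi$ and $1-\varphi$. So Jensen's inequality applies.

For an event $B$ put $h_B(a)=P_a(B)$. The jet of $h_B$ is an interior point of $Z_a$ unless there is a vector $v\ne0$ with

$$v^tJ_a\ge0\ \text{ a.e. on }B,\qquad v^tJ_a\le0\ \text{ a.e. outside }B.\tag{5.2}$$

By continuity, the actions at which the jet is interior form an open set. On a compact subset of that set, all functions sufficiently $C^k$-close to $h_B$ still have their jets in $Z_a$.

We first show that regularity is the right hypothesis in Theorem 3.1.

**Theorem 5.1.** *Let $A$ be an open interval and let $\mathcal P$ be smooth, with $M=\mathbb R$ the support of $\Lambda$. Let $p_a,S_a,T_a$ be continuous in $x$, with $S_a$ strictly increasing. Assume the following nondegeneracy: no $T_a$ is an affine function of $S_a$, and for no three distinct signals does the Wronskian of the functions $a\mapsto p_a(x_j)$ vanish on an open interval.*

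*Then* (3.1)*, holding for all $a,\lambda,\mu$, implies $\mathcal P\succeq\tilde{\mathcal P}$ for every smooth $\tilde{\mathcal P}$ if and only if $\mathcal P$ is regular.*

*Proof.* One direction is Theorem 3.1. Let $\mathcal P$ not be regular. The actions at which $T_a$ is convex in $S_a$, and those at which it is concave, form disjoint closed subsets of $A$. Since $A$ is connected, some $a^0$ belongs to neither.

Some polygon inscribed in the curve $(S_{a^0},T_{a^0})$ then has turns in both directions. Take a straight piece between two successive opposite turns, and tilt its line slightly about the midpoint of the piece. For one direction of tilt, we obtain $c$ and $\mu$ such that $c+\mu S_{a^0}-T_{a^0}$ has strictly alternating signs at four signals. Replace the derivatives by central differences with a small step $\delta$. This yields a function

$$g=c_0\,p_{a^0}-\nu_1\,p_{a^0-\delta}-\nu_2\,p_{a^0+\delta},\qquad c_0,\nu_1,\nu_2>0,$$

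with the same signs at those signals.

Let $B=\{g>0\}$. There are three signals $x_1<x_2<x_3$, each of which is a limit both of points of $B$ and of interior points of its complement. With $k=2$, condition (5.2) forces $v^tJ_a(x_j)=0$ for $j=1,2,3$. So it can hold only where the corresponding Wronskian vanishes. Hence the jet of $h_B$ is interior to $Z_a$ on some nondegenerate compact interval $I\subset(a^0,a^0+\delta)$.

Let $\chi:A\to[0,1]$ be smooth, zero to the left of $I$ and one to the right of $I$. For small $\varepsilon>0$, the function $h=(1-\varepsilon\chi)h_B$ is admissible. On $I$ this follows from interiority, and on either side of $I$ the function $h$ is the expectation of a test. By (5.1), the associated system satisfies (3.1). But

$$c_0h(a^0)-\nu_1h(a^0-\delta)-\nu_2h(a^0+\delta)=\int g_+\,\mathrm d\Lambda+\varepsilon\nu_2h_B(a^0+\delta),$$

so (2.1) is violated. □

We turn to several tasks. If each task has its own independent signal, the comparison splits, however strongly the tasks interact in $V$.

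**Theorem 5.2.** *Let $A=A_1\times\dots\times A_n$, $P_a=\bigotimes_jP^j_{a_j}$ and $\tilde P_a=\bigotimes_j\tilde P^j_{a_j}$. Then $\mathcal P\succeq\tilde{\mathcal P}$ if and only if $\mathcal P^j\succeq\tilde{\mathcal P}^j$ for all $j$. In particular, Theorems* 3.1, 4.2 *and* 4.3 *apply task by task, under their respective assumptions.*

*Proof.* For necessity, use (2.1) with $\nu$ supported on actions that differ from $a^0$ only in coordinate $j$. For sufficiency, regard $\mathcal P^j$ and $\tilde{\mathcal P}^j$ as systems with action set $A$. They still satisfy (2.1), as is seen by passing to the $j$-th marginal of $\nu$. Now exchange the factors one at a time by Corollary 2.2. □

Without the product structure the situation is different.

**Theorem 5.3.** *Let $A=\mathbb R^n$ with $n\ge2$, and let $P_a$ be normal with mean $a$ and identity covariance matrix. For every $k\ge1$ there is a system $\tilde{\mathcal P}$ with two signals and infinitely differentiable positive probabilities which satisfies* (5.1)*, but for which $\mathcal P\succeq\tilde{\mathcal P}$ fails.*

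*Proof.* Let $e_1,e_2$ be the first two unit vectors, and put

$$g=e^{-1/2}p_0-p_{e_1}-p_{e_2},\qquad B=\{g>0\}=\{x:e^{x_1}+e^{x_2}<1\}.$$

The components of $J_a$ are distinct Hermite polynomials in $x-a$. So (5.2) would give a nonzero polynomial vanishing on the surface $x_2=\log(1-e^{x_1})$. Divide it by the highest power of $x_2$ that it contains, and let $x_1\to-\infty$ along the surface with $x_3,\dots,x_n$ fixed. Since $x_2$ tends to zero exponentially fast, the part of the quotient not involving $x_2$ must vanish identically. This is a contradiction. Hence the jet of $h_B$ is interior to $Z_a$ for every $a$.

Take a smooth, compactly supported $\chi:\mathbb R^n\to[0,1]$ with $\chi(0)=0$ and $\chi(e_1)=1$. For small $\varepsilon>0$, the function $h=(1-\varepsilon\chi)h_B$ is admissible, and

$$e^{-1/2}h(0)-h(e_1)-h(e_2)>\int g_+\,\mathrm dx.$$

Thus (5.1) holds and (2.1) fails. □

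For $k=1$, condition (5.1) is the multivariate criterion of Budde & Gaffke (1999). Their proviso that the first order approach be valid therefore cannot be removed, even if scores up to any fixed order are included in the comparison.

## 6. Conclusions

For one task, the ranking of information systems does not have to rest on the first order approach. When the systems are smooth and the better one is regular, adding one derivative to Kim's criterion makes it necessary and sufficient for the problem with all incentive constraints. Under the assumptions of Theorem 5.1, regularity describes exactly the systems for which this works. For additive log-concave noise, the comparison can be made directly on the noise densities. Under the assumptions of Theorem 4.3, the exact order is given by envelopes of translates, and it lies strictly between the orders of Blackwell and Kim.

All results concern pure target actions, separable utility and a risk neutral principal. Two questions are left open. The first is the exact order for nondecreasing convex $V$ when no further signal is admitted; by Example 4.5 it is not Kim's order. The second is whether the curvature bounds of Example 4.4 have an analogue for several tasks with dependent errors. Theorem 5.3 does not exclude this, since the system constructed there is not of the additive type.

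## References

Azevedo EM, Wolff I (2025) Broad validity of the first-order approach in moral hazard. arXiv:2506.18873

Boll CH (1955) Comparison of experiments in the infinite case. Ph.D. thesis, Stanford University

Budde J, Gaffke N (1999) A class of extremum problems related to agency models with imperfect monitoring. Mathematical Methods of Operations Research 50:101–120

Chen K (2025) Experiments in the linear convex order. arXiv:2502.06530

CUHK Business School (undated) Ranking information systems without the first-order approach. Seminar abstract, www.bschool.cuhk.edu.hk/events/ranking-information-systems-without-the-first-order-approach

Grossman SJ, Hart O (1983) An analysis of the principal-agent problem. Econometrica 51:7–45

Jewitt I (1988) Justifying the first-order approach to principal-agent problems. Econometrica 56:1177–1190

Jewitt I (2007) Information order in decision and agency problems. Working paper, Nuffield College, Oxford

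Karlin S (1957) Pólya type distributions, II. Annals of Mathematical Statistics 28:281–308

Kim SK (1995) Efficiency of an information system in an agency model. Econometrica 63:89–102

Lehmann EL (1988) Comparing location experiments. Annals of Statistics 16:521–533

Rogerson WP (1985) The first-order approach to principal-agent problems. Econometrica 53:1357–1367

Torgersen E (1991) Comparison of statistical experiments. Cambridge University Press, Cambridge

Whitmeyer M, Zhao Z (2026) The dividing-the-pie order. arXiv:2612.33092

Xia Z (2025) Comparisons of experiments in moral hazard problems. arXiv:2507.12476
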